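# THE DEGREES OF FREEDOM OF TOTAL VARIATION MINIMIZATION, ON AND OFF THE GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The degrees of freedom (DOF) of isotropic total variation (TV) regularization are known in closed form when the image is a finite array of pixels. We extend the formula to functions of bounded variation on the torus of dimension $2\le d\le 7$, observed in white Gaussian noise through finitely many smooth kernels or through a smooth blur. The unbiased DOF estimate is expressed through the Jacobi operators of the level surfaces of the solution. It is valid almost surely, at every minimizer, without any assumption of injectivity, uniqueness, non-degeneracy or semialgebraicity. For finitely many measurements, the expectation of the pixel formula differs from that of the new one by $O(h^{2/3})$, where $h$ is the pixel width, whereas the known nullity bound diverges if all minimizers have curved edges. For piecewise constant planar minimizers, we give a bound in terms of edge lengths instead.

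**Index Terms**— Degrees of freedom, Stein's unbiased risk estimate (SURE), total variation, off-the-grid regularization, Jacobi operator.

## 1. INTRODUCTION

Let an image $x_0$ be observed through the linear model

$$y=Ax_0+b,\tag{1}$$

where the noise has $M$ independent $\mathcal N(0,\sigma^2)$ entries. For $\lambda>0$, TV regularization [2] estimates the image by

$$x^\star\in\arg\min_x\ \tfrac12\|Ax\|^2-\langle y,Ax\rangle+\lambda\,\mathrm{TV}(x).\tag{2}$$

This is penalized least squares with the constant $\frac12\|y\|^2$ removed, so that $M=\infty$ can be allowed.

Write $\widehat\mu=Ax^\star$ and $\mu_0=Ax_0$. The DOF of the fit are

$$\mathrm{df}=\sigma^{-2}\sum_m\mathrm{Cov}(y_m,\widehat\mu_m).\tag{3}$$

By Stein's lemma [3], they are estimated without bias by $\widehat{\mathrm{df}}=\mathrm{Tr}\,J$, where $J$ is the Jacobian of $y\mapsto\widehat\mu$. Consequently,

$$\mathrm{SURE}=\|\widehat\mu\|^2-2\langle y,\widehat\mu\rangle+2\sigma^2\,\widehat{\mathrm{df}}\tag{4}$$

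is unbiased for $\mathbb E\|\widehat\mu-\mu_0\|^2-\|\mu_0\|^2$, and it can be used to compare values of $\lambda$.

For pixel images, Xue and Blu [1] expressed $\widehat{\mathrm{df}}$ as a trace under a restricted injectivity assumption. They bounded it by the nullity of a submatrix of the difference operator, which is the exact answer for the generalized lasso with injective design [4]. The theory of partly smooth regularizers of Vaiter et al. [5] gives the trace formula for every matrix $A$ and almost every $y$, at a suitably chosen minimizer. These results are finite-dimensional.

Off the grid, Poon and Peyré [6] computed the DOF for the recovery of point sources. Their almost-everywhere result requires a non-degenerate dual certificate and a kernel definable in an o-minimal structure, or else one-dimensional Fourier sampling. For the TV of a function on the plane, De Castro, Duval and Petit [7] proved that the edges are stable at low noise, under a non-degeneracy condition on the second shape derivative. To our knowledge, no DOF formula is available for the TV of a function in dimension $d\ge2$.

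This paper provides one, for smooth kernels on the torus and $2\le d\le7$. The unknowns now include entire surfaces, and non-degeneracy can fail on an open set of data (Section 4.2). We therefore do not construct a differentiable branch of minimizers. We prove instead that, almost surely, the linearized optimality conditions give the true derivative of $\widehat\mu$ even when they are singular. The same argument yields the formula of [1, 5], so one theorem covers both models.

## 2. THE SOLUTION AND ITS OPTIMALITY CONDITIONS

The statements of Sections 2 and 3 are proved in Section 5.

### 2.1. Notations and definitions

**Pixel model.** Here $M<\infty$, $x\in\mathbb R^N$, and $\mathrm{TV}(x)=\sum_n|D_nx|$, where $|\cdot|$ is the Euclidean norm. The matrices $A$ and $D_n$ are arbitrary. In [1], $D_nx\in\mathbb R^2$ is the discrete gradient at pixel $n$.

**Continuous model.** Here $\Omega=\mathbb R^d/\mathbb Z^d$ with $2\le d\le7$, $x_0\in L^1(\Omega)$, and $x$ ranges over $BV(\Omega)$. We set $\mathrm{TV}(x)=|Dx|(\Omega)$ and $\mathrm{Per}(E)=\mathrm{TV}(1_E)$. The measurements are

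$$(Ax)_m=\int_\Omega\varphi_m\,x,\qquad \varphi_m\in C^\infty(\Omega).$$

If $M=\infty$, we also assume

$$\sup_m\ m^2\|\varphi_m\|_{C^k}<\infty\quad\text{for every }k.\tag{5}$$

Convolution with any $C^\infty$ kernel, observed in white noise, satisfies (5) when written in the real Fourier basis ordered by frequency.

The data lie almost surely in the separable Banach space $\mathcal Y$ with norm $\|y\|_{\mathcal Y}=\sum_m m^{-2}|y_m|$. In the continuous model, $A^*p=\sum_m p_m\varphi_m$ defines a bounded map from $\mathcal Y$ to every $C^k(\Omega)$, and $\langle p,Ax\rangle=\int x\,A^*p$.

The space $\ell^2$ has norm $\|\cdot\|$ and canonical basis $(e_m)$. If $M<\infty$, then $\mathcal Y=\ell^2=\mathbb R^M$, and "almost surely" means for Lebesgue almost every $y$. The superscript $+$ denotes the pseudo-inverse.

### 2.2. The fit and the level sets

**Lemma 2.1** *In both models, (2) has a minimizer for every $y\in\mathcal Y$, and $\widehat\mu(y)$ is the same for all minimizers. The dual variable $p(y)=(y-\widehat\mu(y))/\lambda$ satisfies*

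$$\langle p,Ax\rangle\le\mathrm{TV}(x)\ \text{ for all }x,\qquad\langle p,Ax^\star\rangle=\mathrm{TV}(x^\star).\tag{6}$$

*The map $\widehat\mu$ is Borel, and $\|\widehat\mu(y+v)-\widehat\mu(y)\|\le\|v\|$ for $v\in\ell^2$. Almost surely, its directional derivatives along $\ell^2$ are given by a bounded operator $J$ with $\langle v,Jv\rangle\ge0$. Moreover, $\widehat{\mathrm{df}}=\sum_mJ_{mm}$ satisfies $\mathbb E\,\widehat{\mathrm{df}}=\mathrm{df}<\infty$.*

In the continuous model, let $\eta=A^*p$. We call a set $E$ *optimal* if $0<|E|<1$ and $\mathrm{Per}(E)=\int_E\eta$.

For a set $E$ with smooth boundary $\Sigma$, let $\nu$ be the outer normal, $\kappa=\mathrm{div}_\Sigma\,\nu$ the mean curvature, and $\mathrm{II}$ the second fundamental form. Define

$$L_E=-\Delta_\Sigma-|\mathrm{II}|^2-\partial_\nu\eta,\qquad (B_E\xi)_m=\int_\Sigma\varphi_m\,\xi.\tag{7}$$

The *Jacobi operator* $L_E$ is self-adjoint on $L^2(\Sigma)$ with compact resolvent. The operator $B_E:L^2(\Sigma)\to\ell^2$ is Hilbert–Schmidt, and $B_E^*v=(A^*v)|_\Sigma$.

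**Lemma 2.2** *In the continuous model, every optimal set has a smooth boundary on which $\kappa=\eta$, and $L_E\succeq0$. Every minimizer $x^\star$ has finite essential bounds $t_-\le t_+$. Its level sets $E_t=\{x^\star>t\}$ are optimal for all $t\in(t_-,t_+)$, and*

$$\widehat\mu=t_-A1+\int_{t_-}^{t_+}A1_{E_t}\,dt.\tag{8}$$

**Remark 1:** The description of the level sets in Lemma 2.2 is classical; see [7, 8]. The restriction $d\le7$ is used only for the smoothness of their boundaries.

### 2.3. Differentiating singular equations

Let $\mathcal Z=\mathcal Y\times\ell^2$ and $c(y)=(p(y),\widehat\mu(y))\in\mathcal Z$. Where $J$ exists, the partial derivatives of $c$ are

$$\partial_mc=\big(\lambda^{-1}(I-J)e_m,\ Je_m\big).$$

The following lemma replaces the implicit function theorem.

**Lemma 2.3** *In either model, let $G_1,G_2,\dots$ be real $C^\infty$ functions on an open subset of $\mathbb R^n\times\mathcal Z$, with $n\ge0$. Almost surely, the following holds for every $m$ and every $w\in\mathbb R^n$ such that $G_l(w,c(y))=0$ for all $l$. There is a vector $\dot w\in\mathbb R^n$ with*

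$$dG_l(w,c(y))\,[\dot w,\partial_mc(y)]=0\quad\text{for all }l.\tag{9}$$

**Remark 2:** The solution $w$ need not be isolated, and it need not depend continuously on $y$. The proof adapts the usual proof of Sard's theorem [9] to the map $c$, which is only Lipschitz along $\ell^2$.

## 3. MAIN RESULTS

### 3.1. Exact DOF in both models

To each minimizer we attach a subspace $\mathcal T\subset\ell^2$ and an operator $K$. In both models, $Q$ denotes the orthogonal projector onto $\mathcal T^\perp$.

In the continuous model, write $L_t=L_{E_t}$ and $B_t=B_{E_t}$, and set

$$\begin{aligned}\mathcal T&=\mathrm{span}\{A1,\ A1_{E_t},\ B_t\xi\ :\ t_-<t<t_+,\ L_t\xi=0\},\\ K&=\int_{t_-}^{t_+}Q\,B_tL_t^+B_t^*\,Q\ dt.\end{aligned}\tag{10}$$

The integral is understood in the sense of quadratic forms.

In the pixel model, let $g_n=D_nx^\star$ and $\mathcal J=\{n:g_n=0\}$. Let $D_{\mathcal J}$ stack the $D_n$ with $n\in\mathcal J$, and let the columns of $\Gamma$ be an orthonormal basis of $\ker D_{\mathcal J}$. Define

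$$B=A\Gamma,\qquad L=\sum_{n\notin\mathcal J}\Gamma^\top D_n^\top\,\frac{|g_n|^2I-g_ng_n^\top}{|g_n|^3}\,D_n\Gamma,$$

and set

$$\mathcal T=B\ker L,\qquad K=QBL^+B^\top Q.\tag{11}$$

**Theorem 3.1** *In either model of Section 2.1, the following holds almost surely, for all minimizers simultaneously. The space $\mathcal T$ has finite dimension, $K$ is a well-defined positive semidefinite operator of finite trace, and*

$$J=I-Q+K(\lambda I+K)^{-1}.\tag{12}$$

*In particular, $\mathcal T$ and $K$ do not depend on the minimizer, and*

$$\boxed{\ \widehat{\mathrm{df}}=\dim\mathcal T+\mathrm{Tr}\big(K(\lambda I+K)^{-1}\big)\ }\tag{13}$$

*is an unbiased estimate of $\mathrm{df}$.*

**Remark 3:** In the continuous model, the first term of (13) counts the directions in which the fit follows the data exactly. They come from changes of grey level and from motions of edges that lie in the kernel of the Jacobi operator. The second term is the fractional contribution of all other motions of the edges.

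**Remark 4:** In the pixel model, the proof also gives

$$J=B(B^\top B+\lambda L)^+B^\top.\tag{14}$$

The assumption of [1] says that $B$ is injective, and then the trace of (14) is the formula of [1, Theorem 3.1]. One sign there should be corrected: the off-diagonal entries of the Hessian of $|g|$ are $-g^{(1)}g^{(2)}/|g|^3$. The pixel case is essentially contained in [5]. The continuous case is the new part of Theorem 3.1.

In the pixel model, $\widehat{\mathrm{df}}\le\mathrm{nullity}(D_{\mathcal J})$ by [1], or by (14). We next give a counterpart that involves no grid.

Let $d=2$, and let $x^\star$ take finitely many values $t_0<\dots<t_k$. Such a minimizer exists almost surely, by Step 4 of Section 5.4; for $M<\infty$ this is the representer theorem of [10, 11]. For each $i=1,\dots,k$, let $\gamma$ run over the closed curves that form $\partial E_{t_{i-1}}$. Denote the length of $\gamma$ by $\ell_\gamma$, and put

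$$a_\gamma=t_i-t_{i-1},\qquad v_\gamma=\max_\gamma\,(\eta^2+\partial_\nu\eta)_+,\qquad\beta_\gamma=\|B_\gamma\|^2,$$

where $B_\gamma$ is the operator in (7) restricted to $L^2(\gamma)$.

**Corollary 3.1** *In the continuous model with $d=2$, almost surely, every minimizer with finitely many values satisfies*

$$\dim\mathcal T\le\widehat{\mathrm{df}}\le k+1+\sum_{i=1}^k\sum_\gamma\left[1+\ell_\gamma\left(\frac{\sqrt{v_\gamma}}{\pi}+\frac12\sqrt{\frac{a_\gamma\beta_\gamma}{\lambda}}\right)\right].\tag{15}$$

### 3.2. The pixel formula on fine grids

Take a continuous model with $M<\infty$, and divide $\Omega$ into cubes of side $h$, where $1/h$ is an integer. Restrict (2) to functions that are constant on each cube, and replace TV by

$$\mathrm{TV}_h(x)=\int_\Omega|D^hx|,$$

where $D^h$ is the vector of forward difference quotients with step $h$. This is the isotropic pixel model of [1] with periodic boundary conditions, up to a rescaling of $\lambda$. Denote its DOF by $\mathrm{df}_h$.

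We say that a continuous minimizer has *curved edges* if, for a set of $t$ of positive measure, the normal to $\partial E_t$ is not locally constant.

**Proposition 3.1** *Let $M<\infty$.*

*(i) There is a constant $C$, depending only on $d,A,x_0,\sigma,\lambda$, such that $|\mathrm{df}_h-\mathrm{df}|\le Ch^{2/3}$.*

*(ii) Fix $y$ for which every continuous minimizer has curved edges. Then $\mathrm{nullity}(D_{\mathcal J})\to\infty$ as $h\to0$, for any choice of pixel minimizers.*

**Remark 5:** Thus the expectation of the pixel formula converges to that of the continuous formula. In case (ii), the nullity bound eventually exceeds the trivial bound $M$. The comparison of energies behind (i) uses mollification, as in [12], and the exponent $2/3$ also appears in the study of this scheme in [13].

## 4. EXAMPLES AND DISCUSSIONS

We check (13) on two planar problems that can be solved exactly.

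### 4.1. Fourier sampling

Take the kernels $\cos2\pi z_1$, $\sin2\pi z_1$ and $1$. Suppose that $r=|(y_1,y_2)|>2\pi\lambda$. After a translation of $\Omega$, we may assume $(y_1,y_2)=(r,0)$.

Let $E=\{|z_1|<1/4\}$ and $a=\pi(r-2\pi\lambda)$, and choose $a_0$ so that $x^\star=a_0+a1_E$ has mean $y_3$. Then $\eta=2\pi\cos2\pi z_1$, which is the divergence of $(\sin2\pi z_1,0)$. Hence (6) holds and $x^\star$ is a minimizer. Undoing the translation gives

$$\widehat\mu=\big((1-2\pi\lambda/r)(y_1,y_2),\ y_3\big),\qquad\mathrm{div}\,\widehat\mu=3-2\pi\lambda/r.$$

To evaluate (13), note that $L_E=-\Delta+4\pi^2$ and $\mathcal T=\mathrm{span}(e_1,e_3)$. The function $B_E^*e_2$ equals $\pm1$ on the two edges, so $Ke_2=\frac{a}{2\pi^2}e_2$. Formula (13) gives $2+(r-2\pi\lambda)/r$, in agreement with the direct computation.

This value exceeds 2, the number of flat regions. Off the grid, counting regions therefore does not bound the DOF from above.

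### 4.2. Degeneracy on an open set of data

Choose $\chi_1,\chi_2\in C_c^\infty(0,1/2)$ with $0\le\chi_1\le1$, such that $\chi_1(r)=1$ and $\chi_2(r)=r$ on an interval $[r_1,r_2]$. Let

$$\varphi_j=\mathrm{div}\big(\chi_j(|z|)\,z/|z|\big),\qquad j=1,2.$$

A centred disc $E$ of radius $r\in(r_1,r_2)$ has $A1_E=2\pi r\,(1,r)$.

Consider the open set of data where $y_1>\lambda$ and $r=y_2/(y_1-\lambda)\in(r_1,r_2)$. There, (6) holds with $p=e_1$ and $x^\star=(y_1-\lambda)1_E/(2\pi r)$. Hence $\widehat\mu=y-\lambda e_1$ and $\widehat{\mathrm{df}}=2$. Suitable averages of concentric discs are also minimizers, and some of them are $C^\infty$ functions.

The Jacobi operator is $L_E=-\Delta$, which is singular. Its kernel supplies the vector $B_E1=2\pi(1,2r)$, so $\mathcal T=\mathbb R^2$ and (13) gives 2. This shows that degenerate data need not be negligible, and that the kernels of the $L_t$ must be included in (10).

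## 5. PROOFS

### 5.1. Proof of Lemma 2.1

**Proof** Consider first the continuous model. If $A1=0$, constants do not affect (2), and we normalize $\int x=0$. In either case, the Poincaré inequality gives $\|x\|_{L^1}\le C(\|Ax\|+\lambda\mathrm{TV}(x))$. Therefore

$$|(Ax)_m|\le C_0m^{-2}\big(\|Ax\|+\lambda\mathrm{TV}(x)\big).$$

Let $n\ge0$ be the least integer with $C_0\sum_{m>n}m^{-2}|y_m|\le\frac12$, and put $\rho=\frac12+(\sum_{m\le n}y_m^2)^{1/2}$. The objective in (2) is at least

$$\tfrac12\|Ax\|^2-\rho\|Ax\|+\tfrac\lambda2\mathrm{TV}(x).$$

Compactness in $L^1$ and lower semicontinuity now give a minimizer. Comparison with $x=0$ yields $\|Ax^\star\|\le2\rho$ and $\lambda\mathrm{TV}(x^\star)\le\rho^2$, so

$$|(Ax^\star)_m|\le C_0m^{-2}(2\rho+\rho^2).\tag{16}$$

For every $q<\infty$, the random variable $\sum_{m>k}m^{-2}|y_m|$ has $L^q$ norm $O(1/k)$. Hence $\mathbb P(n>k)=O(k^{-q})$, and $\rho\le\frac12+n^2\|y\|_{\mathcal Y}$ has moments of all orders.

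In the pixel model, a minimizer exists because the objective is coercive modulo $\ker A\cap\bigcap_n\ker D_n$.

In both models, TV is convex and positively homogeneous, so (6) is the necessary and sufficient optimality condition. Let $\mu$ and $\mu'$ be fits for $y$ and $y+v$, with dual variables $p$ and $p'$. By (6), $\langle p'-p,\mu'-\mu\rangle\ge0$, that is,

$$\|\mu'-\mu\|^2\le\langle v,\mu'-\mu\rangle.\tag{17}$$

This proves uniqueness of the fit and the Lipschitz bound.

The minimal value $V(y)$ of (2) is an infimum of continuous affine functions, so it is Borel. It satisfies $V(y+v)\le V(y)-\langle v,\widehat\mu(y)\rangle$. Together with the Lipschitz bound, this gives $\partial_mV=-\widehat\mu_m$. Thus $\widehat\mu$ is Borel.

Apply Rademacher's theorem for Hilbert-valued maps in the first $k$ coordinates, for each $k$, and use Fubini's theorem. Almost surely, $\widehat\mu$ has directional derivatives along all finitely supported $v$, and they are linear in $v$. The Lipschitz bound extends this to $\ell^2$, and (17) gives $\langle v,Jv\rangle\ge0$.

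Finally, Stein's lemma in the coordinate $y_m$ gives $\sigma^2\,\mathbb EJ_{mm}=\mathbb E[b_m\widehat\mu_m]$. If $M=\infty$, these terms are $O(m^{-2})$ by (16). Summing over $m$ finishes the proof. ∎

### 5.2. Proof of Lemma 2.2

**Proof** By (6), $\int\eta=0$ and

$$\mathcal E(F):=\mathrm{Per}(F)-\int_F\eta\ge0$$

for every set $F$. So optimal sets minimize $\mathcal E$.

We use the following regularity theorem [14, Theorems 21.8 and 28.1]. If $\eta$ is bounded and $d\le7$, every minimizer of $\mathcal E$ agrees almost everywhere with an open set whose boundary is of class $C^{1,\alpha}$. The first variation gives $\kappa=\eta$. Since $\eta$ is smooth, Schauder theory makes the boundary smooth.

We also recall the classical variation formulas [15]. Let a smooth boundary with $\kappa=\eta$ move with initial normal velocity $\xi$, while $\eta$ stays fixed. Then, at the initial time,

$$\frac{d}{d\tau}A1_E=B_E\xi,\qquad\frac{d}{d\tau}(\kappa-\eta)=L_E\xi,\qquad\frac{d^2}{d\tau^2}\mathcal E=\langle\xi,L_E\xi\rangle.\tag{18}$$

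Tangential velocities do not contribute, because $\kappa-\eta$ vanishes on the boundary. Minimality and (18) give $L_E\succeq0$.

For a minimizer $x^\star$, the coarea formula and (6) give $\int_{\mathbb R}\mathcal E(E_t)\,dt=0$. So $\mathcal E(E_t)=0$ for almost every $t$. This extends to every $t$, because $t\mapsto1_{E_t}$ is right-continuous in $L^1$ and $\mathcal E$ is lower semicontinuous.

If $E$ is optimal and $s=\min(|E|,1-|E|)$, the isoperimetric inequality gives

$$C^{-1}s^{(d-1)/d}\le\mathrm{Per}(E)\le\|\eta\|_\infty\,s.$$

Hence $s$, and then $\mathrm{Per}(E)$, is bounded below by a positive constant. The coarea formula now shows that $t_+-t_-<\infty$. The layer-cake formula gives (8). ∎

### 5.3. Proof of Lemma 2.3

**Proof** Fix $m$. Call a pair $(w,y)$ *bad* if $\partial_mc(y)$ exists and all $G_l$ vanish at $(w,c(y))$, but (9) has no solution. We show by induction on $n$ that the $y$ occurring in bad pairs form a null set.

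*Case 1: some derivative $\partial_w^\beta G_l$ is nonzero at $(w,c(y))$.* This case does not occur if $n=0$.

Choose $|\beta|$ minimal. Then $|\beta|\ge1$, and $\partial_w^\beta G_l=\partial_{w_i}F$ for some $i$ and some $F=\partial_w^{\beta'}G_l$ that vanishes at $(w,c(y))$. There are countably many choices of $F$ and $i$.

By the implicit function theorem and the separability of $\mathcal Z$, the set $\{F=0,\ \partial_{w_i}F\ne0\}$ is covered by countably many smooth graphs $w=W(w',\zeta)$. Here $(w',\zeta)$ ranges over an open subset of $\mathbb R^{n-1}\times\mathcal Z$.

On such a graph, $(w',y)$ is bad for the functions $G_j(W(w',\zeta),\zeta)$, $j\ge1$. Indeed, a solution $\dot w'$ of their linearized system would give the solution $\dot w=dW[\dot w',\partial_mc]$ of (9). The induction hypothesis settles this case.

*Case 2: all the derivatives $\partial_w^\beta G_l$ vanish at $(w,c(y))$.*

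Since the pair is bad, $\partial_\zeta G_l(w,c(y))[\partial_mc(y)]\ne0$ for some $l$. Put $g(w',y')=G_l(w',c(y'))$.

Fix in advance a countable base of neighbourhoods of the form $U\times Z$, with $U$ a closed cube and $Z$ a closed ball. The derivatives of $G_l$ are continuous, and

$$c(y+\tau e_m)=c(y)+\tau\,\partial_mc(y)+o(\tau).$$

We can therefore choose a neighbourhood $U\times Z$ of $(w,c(y))$ from the base, and a rational $\theta>0$, with two properties. First, the $w$-derivatives of $G_l$ of order $n+1$ are bounded on $U\times Z$. Second, for all $w'\in U$ and $|\tau|\le\theta$,

$$c(y+\tau e_m)\in Z,\qquad|g(w',y+\tau e_m)-g(w',y)|\ge\theta|\tau|.\tag{19}$$

There are countably many choices of $(l,U,Z,\theta)$, so it suffices to treat one of them.

Take a $\delta$-net $(w_j)$ of $U$ with $O(\delta^{-n})$ points. If $(w,y)$ is a pair of the chosen type and $|w-w_j|\le\delta$, Taylor's formula at $w$ gives

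$$|g(w_j,y)|\le C\delta^{n+1}.$$

Let $Y_j$ be the Borel set of all $y$ that satisfy this inequality and satisfy (19) with $w'=w_j$.

By (19), $Y_j$ meets each segment of length $\theta$ parallel to $e_m$ in a set of diameter at most $2C\delta^{n+1}/\theta$. Conditioning on the other coordinates and integrating the Gaussian density of $y_m$ gives $\mathbb P(Y_j)=O(\delta^{n+1})$, uniformly in $j$. The union of the $Y_j$ therefore has probability $O(\delta)$. Letting $\delta\to0$ settles this case. ∎

### 5.4. Proof of Theorem 3.1

**Proof** Unbiasedness follows from Lemma 2.1 once (12) is proved. Throughout, we assume that $J$ exists and has finite trace. For a given $m$, we write $\dot p=\lambda^{-1}(I-J)e_m$.

We will use one algebraic observation twice. Let $\mathcal T$ be a finite-dimensional subspace and let $K_0\succeq0$ be bounded. Suppose that, for every $m$,

$$\dot p\perp\mathcal T,\qquad Je_m\in K_0\dot p+\mathcal T.\tag{20}$$

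Applying $Q$ to $e_m=Je_m+\lambda\dot p$ gives $Qe_m=(K+\lambda I)\dot p$, where $K=QK_0Q$. Hence

$$I-J=\lambda(\lambda I+K)^{-1}Q,\tag{21}$$

which is (12). This identity shows that $\mathcal T=\ker(I-J)$, and that $J$ determines $K$.

Steps 1–4 treat the continuous model, and Step 5 treats the pixel model.

*Step 1: changes of grey level.* Let $x=1$, or let $x=1_E$ with $E$ optimal. By (6), the function $\tau\mapsto\langle p(y+\tau v),Ax\rangle$ is maximal at $\tau=0$. Therefore

$$\langle(I-J)v,Ax\rangle=0\quad\text{for all }v\in\ell^2.\tag{22}$$

Let $\mathcal T_0$ be the span of all these vectors $Ax$. By (22), $\langle Jv,v\rangle=\|v\|^2$ on $\mathcal T_0$. Since $J+J^*\succeq0$, it follows that $\dim\mathcal T_0\le\mathrm{Tr}\,J<\infty$.

*Step 2: countably many finite-dimensional families of sets.* We use the Lyapunov–Schmidt reduction, as in Smale's version of Sard's theorem [16].

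Let $\mathcal P$ be the set of pairs $(f,p)\in C^\infty(\Omega)\times\mathcal Y$ such that $f$ changes sign, $0$ is a regular value of $f$, and the boundary of $\{f>0\}$ has mean curvature $A^*p$. With the $C^4\times\mathcal Y$ distance, $\mathcal P$ is a separable metric space. By Lemma 2.2, every optimal set for any datum $y$ comes from a pair $(f,p(y))\in\mathcal P$.

Fix $(f_0,p_0)\in\mathcal P$, with boundary $\Sigma_0$ and normal $\nu_0$, and fix $\alpha\in(0,1)$. For small $\psi\in C^{2,\alpha}(\Sigma_0)$, let $E^\psi$ be the deformation of $\{f_0>0\}$ whose boundary is parametrized by $\iota_\psi(z)=z+\psi(z)\nu_0(z)$. Define

$$\mathcal G(\psi,p)=(\kappa_{\partial E^\psi}-A^*p)\circ\iota_\psi\ \in C^{0,\alpha}(\Sigma_0).$$

The map $\mathcal G$ is $C^\infty$. Indeed, the curvature is a smooth function of $(z,\psi,\nabla\psi,\nabla^2\psi)$, and $A^*$ is bounded into every $C^k$.

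The derivative $L_0=\partial_\psi\mathcal G(0,p_0)$ is elliptic on a closed manifold, so it is Fredholm. Project the equation $\mathcal G=0$ onto the range of $L_0$ and apply the implicit function theorem. Every zero of $\mathcal G$ near $(0,p_0)$ then has the form

$$\psi=\Psi(s,p),\qquad s\in\ker L_0,$$

where $\Psi$ is smooth on an open subset of $\ker L_0\times\mathcal Y$.

If $(f,p)\in\mathcal P$ is close to $(f_0,p_0)$, then $\{f>0\}=E^\psi$ for some $\psi$ that is small in $C^{2,\alpha}$, and $\mathcal G(\psi,p)=0$. By the Lindelöf property, a countable collection of maps $\Psi$ therefore represents all optimal sets for all data.

*Step 3: finite representations of the fit.* Choose any finite list $\Psi_1,\dots,\Psi_k$ from this collection, allowing repetitions and $k=0$. Take the unknown $w=(a_0,\dots,a_k,s_1,\dots,s_k)$ and the parameter $(p,\mu)\in\mathcal Z$. With $\psi_i=\Psi_i(s_i,p)$, consider the equations

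$$\mu=a_0A1+\sum_{i=1}^ka_iA1_{E^{\psi_i}},\qquad\mathcal G_i(\psi_i,p)=0\quad(1\le i\le k).\tag{23}$$

Read the first equation coordinate by coordinate, and evaluate the others on countable dense subsets of the reference surfaces. This gives countably many smooth scalar equations, so Lemma 2.3 applies. There are only countably many lists, and we discard the union of their exceptional null sets.

Now suppose that

$$\widehat\mu=a_0A1+\sum_{i=1}^ka_iA1_{F_i},\qquad F_i\text{ optimal},\quad a_1,\dots,a_k\ge0.\tag{24}$$

By Step 2, this representation solves one of the systems (23). For each $m$, Lemma 2.3 and (18) provide numbers $\dot a_i$ and normal velocities $\xi_i\in C^{2,\alpha}(\partial F_i)$ such that

$$Je_m=\dot a_0A1+\sum_i\big(\dot a_iA1_{F_i}+a_iB_{F_i}\xi_i\big),\qquad L_{F_i}\xi_i=B_{F_i}^*\dot p.$$

Since $L_{F_i}$ is self-adjoint, the second equation implies

$$\dot p\perp B_{F_i}\ker L_{F_i},\qquad\xi_i\in L_{F_i}^+B_{F_i}^*\dot p+\ker L_{F_i}.$$

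Together with (22), this proves (20) for

$$\begin{aligned}\mathcal T'&=\mathbb RA1+\sum_i\big(\mathbb RA1_{F_i}+B_{F_i}\ker L_{F_i}\big),\\ K_0&=\sum_ia_iB_{F_i}L_{F_i}^+B_{F_i}^*.\end{aligned}\tag{25}$$

The space $\mathcal T'$ has finite dimension, and $K_0\succeq0$ has finite trace. Thus (21) holds for every representation (24), including those in which some weights are zero. In particular, $\mathcal T'=\ker(I-J)$, and the compression $\overline K$ of $K_0$ to $\mathcal T'^\perp$ is the same for all representations.

*Step 4: an arbitrary minimizer.* If $x^\star$ is constant, use Step 3 with $k=0$.

Otherwise, we use Richter's theorem [17]: the integral of an integrable $\mathbb R^n$-valued function over a finite measure space is a finite nonnegative combination of values of that function. The vectors $A1_{E_t}$ lie in the finite-dimensional space $\mathcal T_0$. So (8) yields a representation (24) whose sets are level sets of $x^\star$. The function $a_0+\sum a_i1_{F_i}$ is then itself a minimizer, by (6).

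Any further level set can be added to this representation with weight zero, and $\mathcal T'=\ker(I-J)$ does not change. Hence the space $\mathcal T$ in (10) equals $\ker(I-J)$, and it has finite dimension.

It remains to show that the integral in (10) equals $\overline K$. Fix $v\in\mathcal T^\perp$ and put

$$q(t)=\langle v,B_tL_t^+B_t^*v\rangle\ge0.$$

We first check that $q$ is Borel. Since $L_t\succeq0$ and $B_t^*v\perp\ker L_t$,

$$q(t)=\sup_X\Big\{2\int_{E_t}\mathrm{div}\big((A^*v)X\big)-\langle X\!\cdot\!\nu,\ L_t(X\!\cdot\!\nu)\rangle\Big\},$$

where $X$ runs over a countable $C^1$-dense set of smooth vector fields. Let $\Phi_\tau$ be the flow of $X$. By (18), the last inner product equals $\lim_{j\to\infty}2j^2\mathcal E(\Phi_{1/j}(E_t))$. The map $t\mapsto1_{E_t}$ is right-continuous in $L^1$, and $\mathcal E$ is lower semicontinuous. So every term in the supremum is Borel in $t$, and so is $q$.

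For $R>0$, apply Richter's theorem to $t\mapsto(A1_{E_t},\min(q(t),R))$. It gives a representation (24) with sets $E_{t_i}$ for which

$$\int\min(q,R)\,dt=\sum_ia_i\min(q(t_i),R)\le\sum_ia_iq(t_i)=\langle v,\overline Kv\rangle.$$

Letting $R\to\infty$ shows that $q$ is integrable. We may now apply Richter's theorem to $(A1_{E_t},q(t))$ without truncation, which gives $\int q\,dt=\langle v,\overline Kv\rangle$. Thus $K=\overline K$, and (12) follows from Step 3.

*Step 5: the pixel model.* There are finitely many possible sets $\mathcal J$. For each of them, apply Lemma 2.3 to the equations

$$\mu=Bw,\qquad\nabla_w\sum_{n\notin\mathcal J}|D_n\Gamma w|=B^\top p,$$

on the open set where $D_n\Gamma w\ne0$ for all $n\notin\mathcal J$. Every minimizer $x^\star=\Gamma w$ solves the system associated with its own $\mathcal J$. Almost surely, we obtain for each $m$ a vector $\dot w$ with

$$Je_m=B\dot w,\qquad L\dot w=B^\top\dot p.$$

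Hence $\dot p\perp B\ker L$ and $\dot w\in L^+B^\top\dot p+\ker L$. This is (20) with $\mathcal T=B\ker L$ and $K_0=BL^+B^\top$, so (12) holds.

The same equations give $(B^\top B+\lambda L)\dot w=B^\top e_m$. The kernel of this matrix is contained in $\ker B$, and (14) follows. ∎

### 5.5. Proof of Corollary 3.1

**Proof** The lower bound is immediate from (13).

On each curve $\gamma$, take an orthonormal eigenbasis $(\xi_l)$ of the Jacobi operator, with eigenvalues $\omega_l\ge0$. Then $\dim\mathcal T$ is at most $k+1$ plus the total number of zero eigenvalues.

The operator $K$ is a sum of operators $K_j\succeq0$ of rank at most one, one for each positive eigenvalue. Their traces are

$$a_\gamma\|QB_\gamma\xi_l\|^2/\omega_l\le a_\gamma\beta_\gamma/\omega_l.$$

Since $K\succeq K_j$, we have

$$\mathrm{Tr}\big(K_j(\lambda I+K)^{-1}\big)\le\mathrm{Tr}\big(K_j(\lambda I+K_j)^{-1}\big).$$

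Curves with $\beta_\gamma=0$ contribute nothing. For the others, put $s_\gamma=a_\gamma\beta_\gamma/\lambda$. Then

$$\widehat{\mathrm{df}}\le k+1+\sum_{i,\gamma}\sum_l\frac1{1+\omega_l/s_\gamma}.$$

In the plane, $|\mathrm{II}|^2=\eta^2$ on $\gamma$. By the min–max principle, the eigenvalues can be indexed by $l\in\mathbb Z$ so that

$$\omega_l\ge\big((2\pi l/\ell_\gamma)^2-v_\gamma\big)_+.$$

The inner sum is therefore at most

$$1+\frac{\ell_\gamma}\pi\int_0^\infty\frac{d\tau}{1+(\tau^2-v_\gamma)_+/s_\gamma}\le1+\frac{\ell_\gamma}\pi\Big(\sqrt{v_\gamma}+\frac\pi2\sqrt{s_\gamma}\Big).$$

The last step uses $\tau^2-v_\gamma\ge(\tau-\sqrt{v_\gamma})^2$ for $\tau\ge\sqrt{v_\gamma}$. ∎

### 5.6. Proof of Proposition 3.1

**Proof** (i) Put $\varepsilon=h^{1/3}$ and $\delta=h^{2/3}$. For $x\in BV(\Omega)$, let $u=\varrho_\varepsilon*x$, where $\varrho_\varepsilon$ is a nonnegative even mollifier of width $\varepsilon$.

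Each function $\varrho_\varepsilon*\varphi_m-\varphi_m$ has mean zero and is uniformly $O(\varepsilon^2)$. The Poincaré inequality then gives

$$\|Au-Ax\|\le C\delta\,\mathrm{TV}(x).\tag{26}$$

Taylor's formula gives

$$\|\nabla u-D^hu\|_{L^1}\le Ch\|\nabla^2u\|_{L^1}\le C\frac h\varepsilon\,\mathrm{TV}(x)=C\delta\,\mathrm{TV}(x).\tag{27}$$

Suppose that $x$ is a continuous minimizer, and let $x'$ consist of the cell averages of $u$. Then $D^hx'$ consists of the cell averages of $D^hu$, so (27) gives $\mathrm{TV}_h(x')\le(1+C\delta)\mathrm{TV}(x)$. Also $\|x'-u\|_{L^1}\le Ch\,\mathrm{TV}(x)$, so (26) holds with $x'$ in place of $u$.

Suppose instead that $x$ is a pixel minimizer. Then $\mathrm{TV}(x)\le\sqrt d\,\mathrm{TV}_h(x)$ and $\|D^hu\|_{L^1}\le\mathrm{TV}_h(x)$. So (27) gives $\mathrm{TV}(u)\le(1+C\delta)\mathrm{TV}_h(x)$.

At a minimizer of either problem, the residual has norm at most $\|y\|$ and the penalty term is at most $\frac12\|y\|^2$. Using $x'$ and $u$ as competitors, we find that the minimal values satisfy

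$$|V_h(y)-V(y)|\le C\delta\,(1+\|y\|^4).\tag{28}$$

Since $\nabla V=-\widehat\mu$, Gaussian integration by parts gives

$$\mathrm{df}=-\sigma^{-4}\,\mathbb E\big[(\|b\|^2-M\sigma^2)\,V(y)\big].$$

The same identity relates $\mathrm{df}_h$ to $V_h$. Part (i) now follows from (28).

(ii) Suppose that the nullity is at most $s$ for pixel minimizers $x_h$ along a sequence $h\to0$.

Join each pixel of $\mathcal J$ to its $d$ forward neighbours. The nullity is the number of connected components of this graph on the set of all pixels. So $x_h$ takes at most $s$ values, and $D^hx_h$ takes at most $s^{d+1}$ values. We can therefore write

$$D^hx_h=\sum_{j\le s^{d+1}}\omega_j^h\,\pi_j^h,\qquad\sum_j\pi_j^h(\Omega)=\mathrm{TV}_h(x_h),$$

with constant unit vectors $\omega_j^h$ and nonnegative measures $\pi_j^h$.

The $x_h$ are bounded in $BV$, after subtracting their means if $A1=0$. Pass to a subsequence along which $x_h\to x$ in $L^1$, $\omega_j^h\to\omega_j$, and $\pi_j^h\to\pi_j$ weakly. Since $D^hx_h\to Dx$ as distributions, $\mathrm{TV}(x)\le\liminf\mathrm{TV}_h(x_h)$. By (28), $x$ is a continuous minimizer and $\mathrm{TV}_h(x_h)\to\mathrm{TV}(x)$. Consequently,

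$$Dx=\sum_j\omega_j\pi_j,\qquad|Dx|(\Omega)=\sum_j\pi_j(\Omega).$$

By strict convexity of the Euclidean ball, $Dx/|Dx|$ takes its values in the finite set $\{\omega_j\}$, $|Dx|$-almost everywhere. The coarea formula shows that, for almost every $t$, the normal to $\partial E_t$ takes finitely many values almost everywhere. This normal is continuous, so it is locally constant. Thus $x$ does not have curved edges, which contradicts the hypothesis. ∎

## 6. CONCLUSIONS

We obtained a single formula for the DOF of isotropic TV regularization that covers pixel images and functions of bounded variation. It holds almost surely at every minimizer, including degenerate ones, and it makes the risk estimate (4) explicit for off-the-grid reconstruction.

The continuous result is limited to smooth kernels on the torus in dimensions 2 to 7. It does not cover continuous denoising ($A=I$), discontinuous kernels such as pixel averages, or higher dimensions, where the edges may be singular. We also do not know whether the rate $h^{2/3}$ is sharp for the DOF.
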